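\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cM}{{\cal M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}
\title{Backpropagation from Hebbian Rules: the Small-Weight Limit of the Adaptive Learning Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpropagation sends errors through the transposes of the forward weights, which a physical neural system has no obvious way of copying. A local alternative gives the learning channel its own random weights and lets them follow the same Hebbian rule as the forward weights. Here we determine what this algorithm does when the initial weights are small. We allow any depth from two hidden layers up, smooth non-linearities such as tanh in both channels, on-line or batch updates, and generic data. No weight decay is used. As the initial weights, the learning rate, and the gain of the error signal tend to zero, there are only two outcomes. Either the weights stall near the origin, or the learning trajectory has, up to a shift in time, exactly the same limiting distribution as backpropagation. The probability of stalling is exponentially small in the width, and in any architecture it can be made arbitrarily small by grading the initial variances across layers. It is never zero: every linear architecture with two or more hidden layers has an open set of arbitrarily small initial weights from which nothing is learned. This refutes two published convergence theorems for linear chains and answers in the negative the convergence question for the general linear case.
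\end{abstract}

\section{Introduction}

A deep synapse can learn only if information about the output error reaches it. In backpropagation this information travels through exact copies of the forward weights. Copies cost nothing in a digital computer. In a brain or an analog circuit, the backward connections are separate physical objects, which start from unrelated values and can change only in response to local activity.

Baldi, Sadowski, and Lu \cite{BSL} call the backward pathway the learning channel, and ask whether it can be built from the same components as the forward channel, with the same non-linear neurons and the same Hebbian rule. With a linear channel, this rule gives equal increments to a forward weight and its backward partner, so their difference is constant. They conclude that small initial weights lead to nearly symmetric channels. They support the algorithm with simulations and with convergence statements for special architectures, mostly linear chains, and leave the general linear case open. The question behind that work is whether a deep non-linear machine built in this way learns what backpropagation learns.

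Near symmetry does not answer this question. When the weights are small, their mismatch is as large as the weights themselves, and the updates are far from the gradient. This lasts for a time that diverges as the initial weights shrink. It is also the period in which the network selects its way out of the origin, and with it the rest of its trajectory.

We answer the question in the limit of small initial weights, learning rate, and error gain.
\begin{itemize}
\item With a probability $q$ the Hebbian network leaves the origin on the same time scale as backpropagation. Given this event, its trajectory converges in distribution to {\it the same random trajectory} as backpropagation (Theorem 7). The weights are followed as they travel far from their initial values and through the non-linear range of the forward neurons. When the limiting trajectory ends at a non-degenerate fit of the data, the final networks agree too (Theorem 8).
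\item For hidden layers of width $n$, the probability $1-q$ is exponentially small in $n$ (Theorem 5). For any widths, a suitable choice of initial variances brings $q$ arbitrarily close to 1 (Theorem 6).
\item Nevertheless $q<1$ in every architecture with at least two hidden layers. At bounded width and equal variances, $q$ decays exponentially with depth (Theorems 1, 2, and 4). For backpropagation the corresponding probability is 1. The traps responsible for this difference are counterexamples to Theorems 3 and 4 of \cite{BSL}.
\end{itemize}

Section 2 defines the algorithm and Section 3 reviews earlier work. Section 4 contains the analyses, starting with a linear chain and ending with general non-linear networks.

\section{The Hebbian Learning Channel}

\subsection{Basic Notation}

We use the notation ${\cal A}[N_0,\ldots,N_L]$ of \cite{BSL} for a fully connected feedforward architecture with layer sizes $N_i$. Unless stated otherwise, $L\geq 3$. The forward matrices $A_1,\ldots,A_L$ have sizes $N_i\times N_{i-1}$, and the channel matrices $C_1,\ldots,C_{L-1}$ have sizes $N_i\times N_{i+1}$. An input $I$ is processed by:
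\be
O^0=I,\qquad S^i=A_iO^{i-1}\ \ (1\le i\le L),\qquad O^i=f(S^i)\ \ (1\le i<L)
\ee
where $f$ acts on each coordinate. There are no biases, except that one input coordinate may be constant. The error $\cE$ is the average of a smooth loss $\ell(S^L,T)\geq0$ over a finite set of input-target pairs $(I,T)$. We let $e=-\partial\ell/\partial S^L$. For squared error, or for relative entropy with a softmax output, $e$ is the target minus the output.

The forward weights are collected in $w=(A_1,\ldots,A_L)$, and the mismatches $K_i=C_i-A_{i+1}^\top$ in $K$. The state of the system is $z=(w,K)$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letters $c$ and $B$ denote small and large positive constants, which may change from line to line.

\subsection{The Learning Rule}

The error enters the channel with a gain $\gamma$ and passes through a transfer function $g$ at each layer:
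\be
R^L=\gamma e,\qquad U^i=C_iR^{i+1},\qquad R^i=f'(S^i)\odot g(U^i)\quad(1\le i<L)
\ee
where $\odot$ is the coordinatewise product. The weights change by:
\be
\Delta A_i=\frac{\eta}{\gamma}\,R^i(O^{i-1})^\top,\qquad
\Delta C_i=\frac{\eta}{\gamma}\,\big[g'(U^i)\odot f(S^i)\big](R^{i+1})^\top
\label{eq:rule}
\ee
In either channel, a synapse onto a hidden neuron multiplies its presynaptic activity, the local derivative, and the postsynaptic activity in the opposite channel. At each step, these updates are averaged over a mini-batch drawn uniformly and independently of the past. Its size can be anything from one example to the whole training set.

We call this the Hebbian algorithm. When $g$ is the identity, $\gamma$ cancels and it is adaptive random backpropagation (ARBP) \cite{BSL,BSL2}. When $g=f=\tanh$, it is the non-linear adaptive Conjoined channel of \cite{BSL}, with the gain made explicit. The choice $\gamma=\eta$ amounts to applying the learning rate once, at the output. Backpropagation (BP) is the case where $g$ is the identity and $K=0$.

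\subsection{Assumptions and Initial Conditions}

We assume that $f$ and $g$ are smooth, with $f(0)=g(0)=0$, $f'(0)\neq0$, and $g'(0)=1$. The data enter the early phase of learning through the matrix:
\be
\Sigma=f'(0)^{L-1}\times\big(\hbox{training average of } e\,I^\top \hbox{ at } S^L=0\big)
\ee
For squared error this is a multiple of the target-input correlation matrix $\Sigma_{TI}$. Our only assumption on the data is that the largest singular value $\lambda_1$ of $\Sigma$ is positive and simple. We fix unit singular vectors with $\Sigma u_0=\lambda_1u_L$.

The initial weights are $\epsilon A_i^0$ and $\epsilon C_i^0$. All their entries are independent centered Gaussians. Those of $A_i^0$ and $C_{i-1}^0$ have standard deviation $\sigma_i>0$. For BP, the forward weights are drawn in the same way and $K=0$.

\section{Adaptive Channels, Small Weights, and Earlier Results}

\subsection{Fixed and Adaptive Channels}

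Fixed random channels were introduced in \cite{Lil}. Convergence results for them include \cite{BSL2,GMG} for linear networks and \cite{SXL} for wide networks with one hidden layer. The use of equal increments in the two channels goes back to Zipser and Rumelhart \cite{ZR}, with equal initial values, and to Kolen and Pollack \cite{KP}, who added weight decay so that the mismatch shrinks. The latter method performs well at large scale \cite{Akr}.

Without decay the mismatch is permanent. Amit \cite{Amit} found that this version still comes close to BP on image data, and showed in a simplified linear setting that adaptation speeds up learning. Adaptive skip connections are analyzed in \cite{Cas,DFP}. The convergence theorem of \cite{DFP} concerns the linear regime, with a channel that adapts infinitely faster than the forward weights. We know of no earlier result that identifies the trajectory of rule (\ref{eq:rule}) in a deep non-linear network with independently initialized channels.

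\subsection{Gradient Descent from Small Weights}

Gradient flow in a linear network is known to leave the origin along a rank-one direction and then follow a limiting path \cite{LLL,Jac}. Kumar and Haupt \cite{KH1,KH2} established directional convergence and limiting paths for homogeneous networks, and Rawal and DeWeese \cite{RD} study the escape in deep non-linear networks. We take from this literature the plan of analyzing the leading homogeneous part of the dynamics and matching it to the full dynamics. The new difficulty is that, with two channels, the leading part is not a gradient system and has periodic orbits.

\section{Mathematical Analyses}

\subsection{General Considerations}

Sections 4.2 and 4.3 show how a mismatch can confine the weights. Section 4.4 shows that, if it does not confine them, it leaves no trace in the distribution of the direction of escape. Sections 4.5 and 4.6 bound the probability of confinement, and Section 4.7 transfers these results to the non-linear stochastic algorithm. We use three standard facts.

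\head{Fact 1} ({\L}ojasiewicz; see \cite{AMA}). Let $H$ be real analytic near a compact set that contains a $C^1$ curve $x(s)$, $s\geq0$. If $dH(x(s))/ds\geq c\,(|\nabla H|^2+|dx/ds|^2)$, then $x(s)$ converges.

\head{Fact 2} (center-stable manifold theorem \cite{Shub}). If an equilibrium of a smooth flow has an eigenvalue with positive real part, then the points whose forward orbits stay in a small neighborhood of it lie in a submanifold of positive codimension.

\head{Fact 3} (Euler approximation). Let $y(t)$ solve $\dot y=W(y)$ on $[0,t_1]$, with $W$ smooth. Let $y_0=y(0)$ and $y_{j+1}=y_j+h(W(y_j)+b_j+\zeta_j)$ with $h\le1$. Suppose that, while $y_j$ is within distance 1 of the solution, $|b_j|\leq b$ and the $\zeta_j$ are uniformly bounded martingale differences. Then for $0<\theta<1$:
\be
\Pr\Big(\max_{jh\leq t_1}|y_j-y(jh)|>\theta\Big)\leq B(h+b^2)/\theta^2
\ee
where $B$ depends only on $t_1$ and on the bounds for $W$, its derivative, and $\zeta_j$. This follows from Gronwall's inequality and Doob's maximal inequality.

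\subsection{A Deep Linear Chain: ${\cal A}[1,1,1,1]$}

{\bf Derivation of the System:} Take linear neurons, squared error, and continuous time. Let $\alpha$ and $\beta$ be the training averages of $TI$ and $I^2$, and let $\xi=\alpha-\beta a_1a_2a_3$. As in \cite{BSL}, the scalar weights obey:
\be
\dot a_1=c_1c_2\,\xi,\qquad \dot a_2=\dot c_1=c_2a_1\,\xi,\qquad \dot a_3=\dot c_2=a_1a_2\,\xi
\ee

\head{Theorem 1:} Suppose that at time 0:
\be
|a_1|<|c_1|,\qquad |c_2|<|a_2|,\qquad a_2c_1<0
\label{eq:trap}
\ee
and that $(a_1,c_2)\neq(0,0)$ and $\beta K_1^2(|K_1|+|K_2|)<|\alpha|$. Then the solution is periodic and not constant. If $\alpha\ne0$ and the five weights are independent centered Gaussians with a common variance tending to zero, these conditions hold with probability tending to $1/8$.

\head{Proof:} The quantities $K_1$, $K_2$, $d_1=c_1^2-a_1^2$, and $d_2=a_2^2-c_2^2$ are conserved. Since $d_1,d_2>0$, neither $c_1$ nor $a_2$ can vanish. Their signs remain opposite, so $|c_1|+|a_2|=|K_1|$. Equivalently:
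\be
\sqrt{a_1^2+d_1}+\sqrt{c_2^2+d_2}=|K_1|
\ee
This is a closed convex curve around the origin of the $(a_1,c_2)$ plane, and the position on it determines the other three weights. On this curve $|a_1a_2a_3|\leq K_1^2(|K_1|+|K_2|)$, so $\xi\neq0$. Therefore
$a_1\dot c_2-c_2\dot a_1=(a_2a_1^2-c_1c_2^2)\,\xi$
never vanishes, and the solution goes around the curve periodically. The three conditions in (\ref{eq:trap}) are independent events of probability $1/2$. $\square$

\head{Remark:} Theorems 3 and 4 of \cite{BSL} assert that ARBP in a linear chain converges to a global minimum from every initial condition. Their proofs use the conservation laws to reduce the system to one autonomous scalar equation. The reduction involves square roots whose signs change along the orbits above.

\subsection{The General Linear Case: ${\cal A}[N_0,\ldots,N_L]$}

{\bf Derivation of the System:} For a general linear network, the averaged equations are:
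\be
\dot A_i=C_i\cdots C_{L-1}\,E\,A_1^\top\cdots A_{i-1}^\top,\qquad \dot C_i=\dot A_{i+1}^\top
\label{eq:lin}
\ee
where $E=\Sigma_{TI}-A_L\cdots A_1\Sigma_{II}$, $\Sigma_{II}$ is the average of $II^\top$, and empty products are identities. Whatever the matrix $E(t)$ may be, $\dot A_iA_i^\top=C_i\dot C_i^\top$. Thus the system conserves:
\be
K_i=C_i-A_{i+1}^\top\qquad\hbox{and}\qquad D_i=A_iA_i^\top-C_iC_i^\top
\ee
The second law is the two-channel form of the balance law of gradient flow \cite{ACH}. Let $\kappa$ bound the operator norms of all the initial matrices, and let $X_i=A_i-A_i(0)$, so that $C_i=C_i(0)+X_{i+1}^\top$. Since $\|D_i\|\leq\kappa^2$, the norms $\|A_i\|$ and $\|C_i\|$ differ by at most $\kappa$. Hence:
\be
\big|\,\|X_i\|-\|X_{i+1}\|\,\big|\leq3\kappa
\label{eq:bal}
\ee

\head{Theorem 2:} For each $2\leq i\leq L-1$ there is a non-empty open cone ${\cal U}_i$ of quadruples $(A_{i-1},C_{i-1},A_i,C_i)$, depending only on their sizes, with the following property. If this quadruple starts in ${\cal U}_i$, then for every continuous $E(t)$ all the matrices in (\ref{eq:lin}) have norm at most $(3L+2)\kappa$ at all times. In particular, if $\Sigma_{TI}\neq0$, ARBP stays away from the minimal error on an open set of arbitrarily small initial weights.

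\head{Proof:} Let $m=\min(N_{i-1},N_i)$. Let $\Pi$ and $\Gamma$ be the $N_i\times N_{i-1}$ diagonal matrices with diagonals $(1,\ldots,1)$ and $(1,2,\ldots,m)$. We claim that the quadruple $y_*=(0,-\Gamma^\top,\Pi,0)$ is isolated among those with the same values of $K_{i-1}$, $D_{i-1}$, and $D_i$. Such a quadruple has $A_i=\Pi+Y$ and $C_{i-1}=(Y-\Gamma)^\top$ for some $Y$, with:
\be
A_{i-1}A_{i-1}^\top=Y^\top Y-\Gamma^\top Y-Y^\top\Gamma,\qquad
C_iC_i^\top=YY^\top+\Pi Y^\top+Y\Pi^\top
\ee
The diagonal entries of both matrices are non-negative. The first gives $Y_{aa}\leq B|Y|^2$ and the second gives $Y_{aa}\geq-B|Y|^2$. So both matrices have trace $\cO(|Y|^2)$ and, being positive semidefinite, all their entries are $\cO(|Y|^2)$.

For distinct $a,b\leq m$, this says that $aY_{ab}+bY_{ba}$ and $Y_{ab}+Y_{ba}$ are $\cO(|Y|^2)$, and therefore so is $Y_{ab}$. If $b>m$, the $(a,b)$ entry of the first matrix gives $Y_{ab}=\cO(|Y|^2)$ directly. If $a>m$, the second matrix does. Thus $|Y|\leq B|Y|^2$. Near $y_*$ this forces $Y=0$, and then $A_{i-1}=0$ and $C_i=0$, which proves the claim.

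Take a ball around $y_*$, of radius at most $1/4$, on whose boundary the conserved quantities differ from their values at $y_*$. By compactness they differ by a fixed amount. Solutions starting in a small enough open neighborhood of $y_*$ can therefore never reach the boundary, and they satisfy $\|X_i\|\leq1/2\leq\kappa$. Let ${\cal U}_i$ be the cone generated by this neighborhood. The conserved quantities are homogeneous, so $\|X_i\|\leq\kappa$ for every start in ${\cal U}_i$. Equation (\ref{eq:bal}) bounds the other layers. Finally, $A_L\cdots A_1=\cO(\kappa^L)$, so the error stays within $\cO(\kappa^L)$ of the error of the zero map, which is not minimal when $\Sigma_{TI}\neq0$. $\square$

\subsection{The Early System: Trapping or Escape}

{\bf Derivation of the System:} Near the origin the neurons are almost linear and the output is almost zero. The leading part of the averaged rule (\ref{eq:rule}) is therefore (\ref{eq:lin}) with the constant matrix $E=\Sigma$. We call this the early system and write it as $\dot z=V(z)$. If $z(t)$ is a solution, so is $sz(s^{L-2}t)$ for $s>0$. Define:
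\be
F(w)=\langle\Sigma,A_L\cdots A_1\rangle
\ee
When $K=0$, the early system is $\dot w=\nabla F(w)$. The next theorem holds for any $L\geq2$ and any $\Sigma\neq0$. We write $X=(X_1,\ldots,X_L)$ and $r=|X_1|$.

\head{Theorem 3:} There are constants $\Theta,c>0$, depending only on $L$ and $\Sigma$, such that along every solution of the early system:
\be
r\geq\Theta\kappa\quad\Longrightarrow\quad F(X)\geq c\,r^L\quad\hbox{and}\quad\dot r\geq c\,r^{L-1}
\label{eq:esc}
\ee
Thus a solution is either {\it trapped}, with $r<\Theta\kappa$ for all $t\geq0$, or it {\it escapes}, with $r\to\infty$. If $L\geq3$, escape takes a finite time $\tau$. For trapped solutions we set $\tau=\infty$.

\head{Proof:} By scaling, let $\kappa=1$. No constant below depends on the sizes of the hidden layers. For $r\geq1$, equation (\ref{eq:bal}) gives $\|X_i\|=\cO(r)$ for all $i$. Expanding the products in (\ref{eq:lin}) and in $D_i$ gives:
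\be
|\dot X-\nabla F(X)|=\cO(r^{L-2}),\qquad \|X_iX_i^\top-X_{i+1}^\top X_{i+1}\|=\cO(r)
\label{eq:approx}
\ee
and also $|\nabla F(X)|=\cO(r^{L-1})$. Let $H=X_{L-1}\cdots X_1$. Applying the second estimate repeatedly, starting from the middle of $H^\top H$, we get:
\be
H^\top H=(X_1^\top X_1)^{L-1}+\cO(r^{2L-3})
\ee
Since $\|X_1\|\geq r/\sqrt{N_0}$, it follows that $|H|\geq cr^{L-1}$ for large $r$.

By (\ref{eq:lin}), the rows of $X_1$ lie in the row space of $\Sigma$, and so do the rows of $H$. The matrix $\Sigma$ is injective on that space, and $\Sigma H^\top$ is the last block of $\nabla F(X)$. Hence $|\nabla F(X)|\geq cr^{L-1}$. With (\ref{eq:approx}), this gives a constant $r_1$ such that, whenever $r\geq r_1$:
\be
\frac{d}{dt}F(X)\geq c\,r^{2L-2}\geq c'\Big|\frac{d}{dt}r^L\Big|
\ee
Integrating from the last time at which $r=r_1$ gives $F(X)\geq c'r^L-B$. Finally $F$ is linear in $X_1$, so $r\dot r=F(X)+\cO(r^{L-1})$. This proves (\ref{eq:esc}) for large $\Theta$. The alternative follows, because by (\ref{eq:bal}) the solution can be continued as long as $r$ is bounded. $\square$

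\medskip
We return to the assumptions of Section 2.3. Let $q$ be the probability that the early system escapes from the Gaussian initial condition $(A_i^0,C_i^0)$. Define the set of rank-one directions:
\be
\cM=\Big\{L^{-1/2}\big(u_1u_0^\top,\,u_2u_1^\top,\ldots,u_Lu_{L-1}^\top\big):\ |u_1|=\cdots=|u_{L-1}|=1\Big\}
\ee
The uniform distribution on $\cM$ is obtained by drawing $u_1,\ldots,u_{L-1}$ independently and uniformly from their spheres. Since $F(w)\leq\lambda_1\prod_i|A_i|$, every $\omega\in\cM$ maximizes $F$ on the unit sphere. So, with $\mu=\lambda_1L^{1-L/2}$:
\be
\nabla F(\omega)=\mu\omega,\qquad \nabla^2F(\omega)[y,y]\leq\mu|y|^2\quad\hbox{for } y\perp\omega
\label{eq:max}
\ee

\head{Theorem 4:} (a) For both the Hebbian and the BP initial conditions, almost surely on the event of escape, $w/|w|$ converges to a point $\omega\in\cM$ as $t\to\tau$. Given escape, $\omega$ is uniform on $\cM$. (b) For BP, escape is almost sure. (c) For the Hebbian initial conditions, $0<q<1$. If the $\sigma_i$ are equal, then $q\leq(1-p)^{\lfloor(L-1)/2\rfloor}$, where $p>0$ depends only on the largest layer size.

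\head{Proof:} (a) Let $v=w/|w|$ and $k=K/|w|$, and change time by $ds=|w|^{L-2}dt$. By homogeneity, $(v,k)$ obeys a smooth autonomous system:
\be
\frac{dv}{ds}=\nabla_SF(v)+\cO(|k|),\qquad \frac{dk}{ds}=-bk,\qquad b=LF(v)+\cO(|k|)
\label{eq:polar}
\ee
where $\nabla_S$ is the gradient on the sphere and $b=d\log|w|/ds$. On an escaping solution, $|w|$ is comparable to $r$. So $k\to0$ and, by (\ref{eq:esc}), eventually $F(v)\geq c$ and $c\leq b\leq B$. In particular $s\to\infty$. For large $\Lambda$, the function $H=F(v/|v|)-\Lambda|k|^2$ then satisfies $dH/ds\geq c(|\nabla_SF|^2+|k|^2)$. By Fact 1, $v$ converges to a point $\omega$ with $\nabla F(\omega)=\nu\omega$ and $\nu=LF(\omega)>0$.

We show that $(\omega,0)$ is unstable unless $\omega\in\cM$. Write $\omega=(A_1,\ldots,A_L)$. The identity $(\nabla_{A_i}F)A_i^\top=A_{i+1}^\top\nabla_{A_{i+1}}F$ gives $A_iA_i^\top=A_{i+1}^\top A_{i+1}$. Therefore:
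\be
A_i=\sum_{a=1}^m s_a\,v_i^a(v_{i-1}^a)^\top
\ee
with the same $s_a>0$ in all layers, and $v_i^1,\ldots,v_i^m$ orthonormal. The first and last blocks of $\nabla F=\nu\omega$ say that $(v_0^a,v_L^a)$ is a singular pair of $\Sigma$ with singular value $\nu s_a^{2-L}$.

If $m\geq2$, let $y\neq0$ be a variation of the $s_a$ alone that is orthogonal to $\omega$. Then $\nabla^2F[y,y]=(L-1)\nu|y|^2>\nu|y|^2$. If $m=1$ and $\nu s_1^{2-L}<\lambda_1$, then $u_0\perp v_0^1$ and $u_L\perp v_L^1$. In this case take $y=(v_1^1u_0^\top,0,\ldots,0,u_L(v_{L-1}^1)^\top)$, which is orthogonal to $\omega$ and satisfies $\nabla^2F[y,y]=2\lambda_1s_1^{L-2}>\nu|y|^2$. In the only remaining case, $\omega\in\cM$.

Thus, outside $\cM$, the Hessian of $F$ on the sphere has a positive eigenvalue. So does the linearization of (\ref{eq:polar}), both on the invariant set $k=0$ and on the whole space. As in \cite{Lee}, cover these equilibria by countably many neighborhoods given by Fact 2. A solution whose direction converges to one of them lies, at some rational time, in the cone over one of countably many null sets. The flow maps are local diffeomorphisms, so the corresponding initial conditions form a null set, both in the whole space and in the subspace $K=0$.

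Finally, consider the transformations $A_i\mapsto Q_iA_iQ_{i-1}^\top$ and $C_i\mapsto Q_iC_iQ_{i+1}^\top$, where the $Q_i$ are orthogonal and $Q_0,Q_L$ are identities. They commute with the early system, preserve both initial distributions, and send $u_i$ to $Q_iu_i$. The distribution of $\omega$ given escape is invariant under them, and hence uniform.

(b) The function $F$ is linear in each coordinate, so the flow of $\nabla F$ preserves volume. Let $\cal B$ be the compact set of points whose forward orbits stay in a given closed ball, and let $\phi$ be the time-one map. Then $\phi({\cal B})\subset{\cal B}$ and the two sets have the same volume, so $\int_{\cal B}F\circ\phi=\int_{\cal B}F$. But $F\circ\phi>F$ outside the null set of critical points of $F$. Thus $\cal B$ is null, and Theorem 3 gives the result.

(c) By Theorem 3 the escaping initial conditions form an open set, and by (b) this set is not empty. So $q>0$. By Theorem 2, a solution is trapped if one of its quadruples starts in ${\cal U}_i$. Each of these events has positive probability, and those with $i=2,4,\ldots$ are independent. $\square$

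\subsection{Adding Width: ${\cal A}[N_0,n,\ldots,n,N_L]$}

The trap of Theorem 1 needs a forward and a backward weight of opposite signs. We show that, at infinite width, there is a basis in which all the weights that drive the dynamics are non-negative. The construction is related to the infinite-width description of linear gradient descent by Chizat et al.\ \cite{CCFF}.

\head{Theorem 5:} Fix $L$, $\Sigma$, and $\sigma_1,\ldots,\sigma_L$. If all the hidden layers have size $n$, then $q\geq1-Be^{-cn}$, where $B$ and $c$ do not depend on $n$.

\head{Proof:} By rotating the input and output spaces, we may assume that $\Sigma$ is diagonal with non-negative entries. Escape is invariant under scaling, so we may take the variances to be $\sigma_i^2/n$ with $\max_i\sigma_i=1/3$. Then, except with probability $Be^{-cn}$, all the initial matrices have operator norm at most 1. By Theorem 3 it suffices to show that $r$ reaches $\Theta$.

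\head{Step 1: An infinite network.} We define sets of finite formal words. The words of layers $0$ and $L$ are the basis vectors of these layers, and have length zero. For $0<i<L$, the words of layer $i$ are the expressions ${\sf a}_i\pi$, with $\pi$ a word of layer $i-1$, and ${\sf c}_i\pi$, with $\pi$ a word of layer $i+1$. Replace each layer by the Hilbert space that has its words as an orthonormal basis, and set:
\be
\hat A_i(0)\pi=\sigma_i\,{\sf a}_i\pi,\qquad \hat C_i(0)\pi=\sigma_{i+1}\,{\sf c}_i\pi\qquad(0<i<L)
\ee
with $\hat A_L(0)=0$. The matrix $A_L$ does not appear on the right-hand side of the early system, so this last choice is immaterial.

Write the early system as $\dot X=G(X)$ for the finite network and $d\hat X/dt=\hat G(\hat X)$ for the infinite one. The latter is a polynomial equation on a space of Hilbert--Schmidt operators, and the proof of Theorem 3 applies to it unchanged, with $\kappa=1$. Its Picard iterates have non-negative entries, and therefore so does $\hat X$. Hence, entry by entry:
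\be
d\hat X_1/dt\geq\hat C_1(0)\cdots\hat C_{L-1}(0)\,\Sigma
\ee
The right-hand side is constant, non-negative, and non-zero. So the infinite network is not trapped, and $|\hat X_1(t_1)|=\Theta+1$ at some time $t_1$.

\head{Step 2: Words are almost orthonormal.} Evaluate words in the finite network by:
\be
\iota({\sf a}_i\pi)=A_i(0)\iota(\pi)/\sigma_i,\qquad \iota({\sf c}_i\pi)=C_i(0)\iota(\pi)/\sigma_{i+1}
\ee
with $\iota$ the identity on layers $0$ and $L$. Fix $m\ge1$ and $\delta>0$, and let $\iota_i$ be the linear extension of $\iota$ to the words of layer $i$ of length at most $m+L$. We claim that $\|\iota_i^\top\iota_i-{\rm Id}\|\leq\delta$ for all $i$, except with probability $Be^{-cn}$.

We use Gaussian conditioning, as in \cite{Bol}. Reveal these finitely many vectors in order of length. Each new one is $Wv$, where $W$ is a matrix with $n$ rows and independent $N(0,1/n)$ entries, and $v$ is the value of an earlier word to which $W$ has not been applied. Suppose the Gram matrices revealed so far are within a small $\theta$ of the identity. Write $v=v'+v''$, where $v''$ is the projection on the earlier inputs of $W$. Then $|Wv''|=\cO(\theta)$ and $|v'|=1+\cO(\theta)$. Given the past, $Wv'$ has independent $N(0,|v'|^2/n)$ coordinates. So the new Gram matrix is within $\cO(\theta)$ of the identity, except with probability $Be^{-c\theta^2n}$. The number of steps does not depend on $n$, and the claim follows by starting with a small enough $\theta$.

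\head{Step 3: Transfer to the finite network.} Given a small $\delta$, let $Y$ be the truncation of $\hat X$ to words of length at most $m$. Truncations converge uniformly on compact sets of Hilbert--Schmidt operators. So we can choose $m$ such that $|Y-\hat X|+|\dot Y-\hat G(Y)|\leq\delta$ on $[0,t_1]$. Put $\tilde X_i=\iota_iY_i\iota_{i-1}^\top$. On the event of Step 2, for any combination $v$ of words of length less than $m+L$:
\be
(A_i(0)+\tilde X_i)\,\iota_{i-1}v=\iota_i\,(\hat A_i(0)+Y_i)\,v+\cO(\delta|v|)\qquad(0<i<L)
\ee
and likewise for $C_i(0)+\tilde X_{i+1}^\top$. Apply this to the products $A_{i-1}\cdots A_1$ and $C_i\cdots C_{L-1}$, which start from words of length zero and have fewer than $L$ factors. The result is $G_i(\tilde X)=\iota_i\hat G_i(Y)\iota_{i-1}^\top+\cO(\delta)$, and hence $|d\tilde X/dt-G(\tilde X)|=\cO(\delta)$.

These constants, and the Lipschitz constant of $G$ on bounded sets, are independent of $n$ and $m$. Gronwall's inequality gives $|X-\tilde X|=\cO(\delta)$ on $[0,t_1]$. Thus $r(t_1)\geq\Theta+1-\cO(\delta)$, which exceeds $\Theta$ for small $\delta$. $\square$

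\subsection{Grading the Initial Variances}

Narrow networks can avoid the traps if the upper layers start with smaller weights than the lower ones. The upper layers then move first, and outgrow their mismatch before the lower layers depend on it.

\head{Theorem 6:} For every architecture, every $\Sigma\neq0$, and every $\delta>0$, there are $\sigma_1\geq\cdots\geq\sigma_L>0$ for which $q\geq1-\delta$.

\head{Proof:} We use induction on $L\geq2$, and allow $\Sigma$ to be random, almost surely non-zero, and independent of the weights. For $L=2$ and any top singular pair $(u_0,u_2)$, the vector $A_1u_0+C_1u_2$ is almost surely non-zero and grows like $e^{\lambda_1t}$. So $q=1$.

Let $L\geq3$ and $\sigma_1=1$. If $A_1$ is frozen, then $A_2,\ldots,A_L$ and $C_2,\ldots,C_{L-1}$ obey the early system of depth $L-1$ with the matrix $\Sigma A_1(0)^\top$. Choose $\sigma_2,\ldots,\sigma_L$ so that this frozen system escapes with probability at least $1-\delta/2$. Fix a sample for which it escapes, and multiply all the initial matrices except $A_1$ by $s\le1$. By Fatou's lemma, it suffices to show that the full system escapes for all small $s$.

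Divide all the matrices except $A_1$ by $s$, and use the time $s^{L-3}t$. The equations are unchanged, except that the one for $A_1$ acquires a factor $s^2$. As $s\to0$, the solution therefore converges to the frozen one on compact subsets of its interval of existence. Let $\rho=|(A_2,\ldots,A_L)|$. The ratio $F(w)/(|K|\rho^{L-2})$ is unaffected by this change of variables, and by Theorem 3 it tends to infinity in the frozen system. So for any $\Lambda$ and all small $s$, there is a time at which:
\be
\Psi=F(w)-\Lambda|K|\rho^{L-2}>0
\ee

Suppose the full system is trapped. By Theorem 3, $|w|$ is bounded independently of $s$, and so $F\leq B\rho^{L-1}$. While $\Psi>0$, this gives $\rho\geq|K|$ if $\Lambda$ is large, and hence $|\dot w-\nabla F(w)|\leq B|K|\rho^{L-3}$. Euler's identity in the variables $A_2,\ldots,A_L$ gives:
\be
|\nabla F|\geq(L-1)F/\rho\geq(L-1)\Lambda|K|\rho^{L-3}
\ee
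Combining these bounds, for $\Lambda$ large and independent of $s$:
\be
\dot\Psi\geq\Big[1-\frac B\Lambda-\frac{L-2}{L-1}\Big(1+\frac B\Lambda\Big)\Big]|\nabla F|^2\geq c\,\Psi^2
\ee
Thus $\Psi$ remains positive and is unbounded, which is a contradiction. $\square$

\subsection{The General Non-Linear Case}

{\bf Derivation of the System:} We now return to the algorithm of Section 2.2, with discrete steps, random mini-batches, and non-linear $f$ and $g$. Write it as $z_{j+1}=z_j+\eta Z_j$, where $z_j=(w_j,K^{(j)})$, and let $\E_j$ denote expectation given the past. Let $Z(z)$ be the average update when $g$ is the identity. This is a smooth vector field, its $K$ component is zero, and $Z(w,0)=(-\nabla\cE(w),0)$.

For bounded $z$ and $\gamma\leq1$, induction over the layers gives $|O^i|=\cO(|z|^i)$, $|R^i|=\cO(\gamma|z|^{L-i})$, and $|U^i|=\cO(\gamma|z|^{L-i})$. Expanding $f$, $g$, and $e$ around zero then gives:
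\be
|Z_j|=\cO(|z_j|^{L-1}),\quad \E_jZ_j=Z(z_j)+\cO(\gamma|z_j|^L),\quad Z(z)=V(z)+\cO(|z|^L)
\label{eq:Z}
\ee

\head{Theorem 7 (Main Theorem):} There are a radius $r_*>0$ and a continuous family $(w_\omega)_{\omega\in\cM}$ of solutions of the gradient flow $\dot w=-\nabla\cE(w)$, defined for all real $t$, such that $|w_\omega(0)|=r_*$ and:
\be
w_\omega(t)\to0,\qquad w_\omega(t)/|w_\omega(t)|\to\omega\qquad\hbox{as } t\to-\infty
\ee
with the following property. Run either the Hebbian algorithm or BP, and let $J$ be the first step at which $|w_j|\geq r_*$. Let $\tau$ and $\omega$ be the escape time and direction of the early system started from $z_0/\epsilon$. Then, as $\epsilon,\eta,\gamma\to0$ at arbitrary relative rates:
\begin{enumerate}
\item[(a)] $\epsilon^{L-2}\eta J\to\tau$ in probability, with values in $[0,\infty]$.
\item[(b)] On the event $\tau<\infty$, for every $t_1>0$, in probability:
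\be
\max_{0\leq j\leq J+t_1/\eta}\Big(\big|w_j-w_\omega(\eta(j-J))\big|+|K^{(j)}|\Big)\to0
\ee
\item[(c)] The event $\tau<\infty$ has probability $q$ for the Hebbian algorithm and 1 for BP. In both cases, given this event, $\omega$ is uniform on $\cM$. The limiting trajectories of the two algorithms therefore have the same distribution, which depends neither on $g$ nor on the $\sigma_i$.
\end{enumerate}

\head{Proof:} Part (c) is Theorem 4. For the rest, the weights must be followed while they grow by a factor $1/\epsilon$. The point is that perturbations are amplified only by a small power of this growth.

\head{Step 1: Coordinates around a ray.} Fix $\omega\in\cM$ and identify it with $(\omega,0)$. Write $z=\rho(\omega+x)$, where $x=(x_w,x_K)$ and $x_w\perp\omega$. By Taylor's formula, $\tilde Z(x,\rho)=\rho^{1-L}Z(\rho(\omega+x))$ extends smoothly to $\rho=0$, where it equals $V(\omega+x)$. The equation $\dot z=Z(z)$ becomes:
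\be
\dot\rho=\rho^{L-1}a(x,\rho),\qquad \rho\,\frac{dx}{d\rho}=\Phi(x,\rho)
\label{eq:chart}
\ee
with $a=\langle\tilde Z,\omega\rangle$ and $\Phi=\tilde Z/a-\omega-x$. The early system has the same form, with $a(x,0)$ and $\Phi(x,0)$.

By (\ref{eq:max}), $a(0,0)=\mu$ and $\Phi(0,0)=0$. The matrix $\partial_x\Phi(0,0)$ is block triangular. Its $x_w$ block is symmetric and negative semidefinite by (\ref{eq:max}), and its $x_K$ block is $-{\rm Id}$. Use the norm $|x|_*^2=|x_w|^2+\Lambda^2|x_K|^2$. For large $\Lambda$:
\be
\langle x,\partial_x\Phi(0,0)x\rangle_*\leq B|x_w||x_K|-\Lambda^2|x_K|^2\leq|x|_*^2/16
\ee
By continuity there are $\delta,r_0\in(0,1)$ such that, in the region $|x|_*\leq\delta$, $0\leq\rho\leq r_0$, we have $a\geq\mu/2$ and:
\be
\langle x-x',\Phi(x,\rho)-\Phi(x',\rho)\rangle_*\leq\tfrac18|x-x'|_*^2
\label{eq:one}
\ee
All the constants are uniform on the compact set $\cM$. Two solutions of (\ref{eq:chart}) in this region satisfy:
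\be
|x(\rho)-x'(\rho)|_*\leq(\rho/r)^{1/8}\,|x(r)-x'(r)|_*\qquad(\rho\geq r)
\label{eq:amp}
\ee

\head{Step 2: The limiting trajectories.} Let $x^r$ be the solution with $x^r(r)=0$. Its $K$ component is zero. Since $\Phi(0,\rho)=\cO(\rho)$, inequality (\ref{eq:one}) gives $|x^r(\rho)|_*\leq B\rho$. Shrink $r_0$ so that $Br_0\leq\delta/3$. For $r'<r\le\rho\le r_0$, inequality (\ref{eq:amp}) gives $|x^r(\rho)-x^{r'}(\rho)|_*\leq Br^{7/8}$. So, as $r\to0$, $x^r$ converges uniformly in $\omega$ to a solution $x_\omega(\rho)=\cO(\rho)$.

This is an orbit $w_\omega$ of the gradient flow, and it leaves the origin at $t=-\infty$. After shrinking $r_0$ again, $|w_\omega|$ is strictly increasing while $\rho\leq r_0$. Set $r_*=r_0/2$ and let $t=0$ be the time at which $|w_\omega|$ first equals $r_*$. The solution exists for all later times, because $\int_0^t|\dot w|^2\leq\cE(w_\omega(0))$.

\head{Step 3: Weights of order $\epsilon$.} By dominated convergence, we may fix $z_0/\epsilon$ outside the null set of Theorem 4, so that only the mini-batches are random. By (\ref{eq:Z}), Fact 3 applies to $z_j/\epsilon$ with $W=V$, $h=\eta\epsilon^{L-2}\leq\epsilon$, and $b=\cO(\epsilon)$. On any compact part of $[0,\tau)$, with probability tending to 1, $z_j/\epsilon$ stays within $\epsilon^{1/3}$ of the early solution. This proves (a) when $\tau=\infty$.

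Now let $\tau<\infty$. The final part of the early solution is a curve $\bar x(\rho)$, with $\rho\,d\bar x/d\rho=\Phi(\bar x,0)$ and $\bar x\to0$ as $\rho\to\infty$. Take $Q$ so large that this curve is defined, with $|\bar x|_*\leq\delta/3$, for $\rho\geq Q/2$. Let $\tau_Q$ be the time at which it reaches $\rho=Q$, and put:
\be
j_1=\lfloor\tau_Q/h\rfloor,\qquad y_j=x_j-\bar x(\rho_j/\epsilon)
\ee
With probability tending to 1, $\rho_{j_1}=\epsilon Q(1+o(1))$ and $|y_{j_1}|_*=\cO(\epsilon^{1/3})$. We condition on such a state at step $j_1$.

\head{Step 4: From order $\epsilon$ to a fixed radius.} Fix a small $r>0$. Let $j_2$ be the first $j\geq j_1$ at which $\rho_j\geq r$, or $\rho_j\leq2\epsilon Q/3$, or $|y_j|_*\geq\delta/3$. For $j_1\leq j<j_2$, set $h_j=\eta\rho_j^{L-2}\leq\eta\rho_j$ and $a_j=a(x_j,0)$. By (\ref{eq:Z}), the increments satisfy $|\Delta\rho_j|=\cO(h_j\rho_j)$ and $|\Delta y_j|_*=\cO(h_j)$. The first two derivatives of $\bar x$ with respect to $\log\rho$ are bounded, so Taylor's formula gives:
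\begin{align}
\E_j\Delta\rho_j&=h_j\rho_j\,(a_j+\cO(\rho_j))\label{eq:dr}\\
\E_j\Delta y_j&=h_ja_j\big[\Phi(x_j,0)-\Phi(x_j-y_j,0)\big]+\cO(h_j\rho_j)\label{eq:dy}
\end{align}
The constants do not depend on $\epsilon,\eta,\gamma,r$, or $Q$.

If $r$ is small then, for each real $p\neq0$ and all small enough $\eta$, equation (\ref{eq:dr}) gives:
\be
\frac1p\,\E_j\Delta(\rho_j^p)\geq\frac\mu4\,h_j\rho_j^p
\label{eq:p}
\ee
Summing up to $j_2$, with $p>0$ and with $p=2-L$, we obtain:
\be
\E\sum_{j_1\leq j<j_2}h_j\rho_j^p\leq\frac{4(2r)^p}{\mu p}\quad(p>0),\qquad \E\,\eta(j_2-j_1)\leq B(\epsilon Q)^{2-L}
\label{eq:sums}
\ee
In particular $j_2$ is finite. For $p<0$, inequality (\ref{eq:p}) makes the stopped process $\rho_j^p$ a supermartingale, so $\Pr(\rho_{j_2}\leq2\epsilon Q/3)\leq(3/2)^p+o(1)$. Since $p<0$ is arbitrary, this probability tends to zero.

Next, (\ref{eq:one}), (\ref{eq:dr}), and (\ref{eq:dy}) give:
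\begin{align}
\E_j\Delta\big(\rho_j^{-1/2}|y_j|_*^2\big)
&\leq h_j\rho_j^{-1/2}\Big[\big(\tfrac14-\tfrac12\big)a_j|y_j|_*^2+B\rho_j|y_j|_*+Bh_j\Big]\nonumber\\
&\leq Bh_j\big(\rho_j^{3/2}+\eta\rho_j^{1/2}\big)
\end{align}
At step $j_1$, the quantity $\rho_j^{-1/2}|y_j|_*^2$ is $\cO(\epsilon^{1/6})$. Using (\ref{eq:sums}) and $\rho_{j_2}\leq2r$, we get $\E|y_{j_2}|_*^2\leq Br^2+o(1)$. By Chebyshev's inequality, $|y_{j_2}|_*\leq r^{3/4}<\delta/3$ except with probability $Br^{1/2}+o(1)$. Moreover $\bar x(\rho/\epsilon)\to0$ uniformly for $\rho\geq r$. So, with probability at least $1-Br^{1/2}-o(1)$:
\be
r\leq\rho_{j_2}\leq2r,\qquad |x_{j_2}|_*\leq2r^{3/4},\qquad \max_{j\leq j_2}|z_j|\leq Br
\label{eq:entry}
\ee

\head{Step 5: The non-linear phase.} Let $z(t)$ solve $\dot z=Z(z)$ from a point $z_{j_2}$ that satisfies (\ref{eq:entry}). By (\ref{eq:amp}), it stays in the region of Step 1 until $\rho=r_0$, with $|x-x_\omega|_*\leq Br^{5/8}$. Choose its starting time $t_r$ so that $z$ and $w_\omega$ reach $\rho=r_0$ simultaneously. Then $|t_r|\leq Br^{2-L}$.

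By continuous dependence, as $r\to0$, $z(t)$ converges to $(w_\omega(t),0)$ on compact time intervals, and hence $t_r\to-\infty$. At very negative times both curves are small, since $\rho$ increases along each of them. So the convergence is uniform on $[t_r,t_1+1]$. It is also uniform over the starting points allowed by (\ref{eq:entry}).

For fixed $r$, apply Fact 3 from step $j_2$, with $W=Z$, $h=\eta$, and $b=\cO(\gamma)$. Put $s_j=t_r+\eta(j-j_2)$. For $j\leq j_2$, both $z_j$ and $w_\omega(s_j)$ are small. Hence there is a function $\theta(r)\to0$ such that, with probability at least $1-Br^{1/2}-o(1)$:
\be
\max_{j:\ s_j\leq t_1+1}\big|z_j-(w_\omega(s_j),0)\big|\leq\theta(r)
\ee
The norm $|w_\omega(t)|$ increases strictly until some time after $t=0$. So on this event $|s_J|$ is bounded by a quantity that tends to zero with $r$ and $\eta$. Since $s_j=s_J+\eta(j-J)$, and $w_\omega$ is uniformly continuous on $(-\infty,t_1+1]$, letting $r\to0$ proves (b). On the same event:
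\be
\epsilon^{L-2}\eta J=\tau_Q+\epsilon^{L-2}\eta(j_2-j_1)+o(1)
\ee
By (\ref{eq:sums}), the middle term has expectation at most $BQ^{2-L}$. Letting $Q\to\infty$ and $r\to0$ proves (a). $\square$

\head{Remark:} By (c), the initial weights of the two algorithms can be coupled so that they select the same $\omega$ whenever the Hebbian network escapes. With probability $q-o(1)$, the two networks then agree up to $o(1)$, weight by weight, after a shift in time.

\subsection{The End of Learning}

Theorem 7 covers an arbitrarily long but finite time after the escape. To reach the final network, consider the squared error. Call $\omega$ {\it regular} if $w_\omega(t)$ converges, as $t\to\infty$, to a point $w_\omega(\infty)$ of zero error at which the Jacobian of the map from the weights to all the training outputs is surjective. This is a condition on gradient flow alone.

\head{Theorem 8:} Take the limit of Theorem 7, for either algorithm. On the event that $\tau<\infty$ and $\omega$ is regular, with probability tending to 1, $w_j$ converges as $j\to\infty$ to a point $w_\infty$ of zero error, and $w_\infty\to w_\omega(\infty)$ in probability. Thus, if almost every $\omega$ is regular, the function learned by the Hebbian algorithm, given escape, has the same limiting distribution as the function learned by BP, on test inputs as well as training inputs.

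\head{Proof:} Consider a ball of small radius $\theta$ around $(w_\omega(\infty),0)$. In it, surjectivity gives $c\,\cE\leq|\nabla\cE|^2\leq B\,\cE$. Every update is bounded by a multiple of the output errors, so $|Z_j|=\cO(\sqrt{\cE})$. Likewise, the $w$ component of $\E_jZ_j$ is $-\nabla\cE+\cO((|K|+\gamma)\sqrt{\cE})$. For small $\theta$, $\eta$, and $\gamma$, it follows that inside the ball:
\be
\E_j\,\cE(w_{j+1})\leq(1-c\eta)\,\cE(w_j)
\ee
Starting from a step $j_0$, the expected length of the path until it leaves the ball is therefore at most $B\sqrt{\cE(w_{j_0})}$. Take $j_0=J+\lfloor t_1/\eta\rfloor$ with $t_1$ large. By Theorem 7, with probability tending to 1, $z_{j_0}$ is within $\theta/2$ of the center and $\cE(w_{j_0})$ is as small as we wish. By Markov's inequality, with probability as close to 1 as we wish, the path has length less than $\theta/2$ and never leaves the ball. It then converges, and its error tends to zero. Since $\theta$ is arbitrary, the result follows. $\square$

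\head{Example:} Every $\omega$ is regular for ${\cal A}[N_0,N_1,1,\ldots,1]$ if the inputs are linearly independent and $c\leq f'\leq B$. Indeed, the smallest singular value of the Jacobian with respect to $A_1$ is at least $c\prod_{i\geq2}|A_i|$. For $t\geq0$ the error is below that of the zero network by a fixed amount, which forces $\prod_{i\geq1}|A_i|\geq c$. Thus $|\nabla\cE|\geq c\sqrt{\cE}/|w|$, and $|\dot w|/|w|\leq-B\,d\sqrt{\cE}/dt$. So the trajectory is bounded and has finite length, and its limit has zero error and a surjective Jacobian.

\section{Discussion}

\subsection{Small Asymmetry versus No Asymmetry}

In the limit studied here, independent initialization of the two channels has exactly two effects. It changes the waiting time $\tau$, and it allows that time to be infinite. It does not bias what is learned after the wait. This does not follow from the two algorithms eventually using the same vector field. A tanh network is not invariant under rotations of its hidden layers, so different directions $\omega$ can lead to different functions. The two algorithms agree because $\omega$ is selected while the neurons are still linear, and rotational symmetry then determines its distribution.

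The results also separate two roles of the weight decay in \cite{KP,Akr}. Decay removes the traps, because it destroys the conservation of $K$. It is not needed to obtain the trajectory of BP from small weights, and Theorems 5 and 6 show that width or graded variances make the traps unlikely without it. This may be relevant to biological or neuromorphic systems, in which layers are large and new synapses can start weak.

\subsection{Scope of the Results}

Theorem 7 is a limit theorem at fixed architecture, and we have not quantified how small $\epsilon$ must be. The constants in Theorem 5 depend on the depth, and the smallest width that suffices at depth $L$ remains unknown. Rectified linear neurons and biases above the first layer lead to different early systems and are not covered. If $w_\omega$ converges to a saddle point, our results do not describe a later departure from it. For the discrete non-linear algorithm, stalling means a wait much longer than that of BP. We prove that it is permanent only for the averaged linear equations.

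Finally, the condition $\gamma\to0$ keeps a non-linear channel close to its linear range, although the forward neurons are unrestricted. Our results therefore do not explain the late instability reported in \cite{BSL} at fixed gain and learning rate. They show that no such instability occurs within a bounded time after the escape when the parameters are small, and that it does not occur at all near a regular solution.

\section{Conclusion}

A learning channel that starts from its own small random weights, and adapts by the same local rule as the forward channel, reproduces backpropagation in distribution in deep non-linear networks. The only obstruction is a family of traps near the origin, which exist in every deep architecture and are exponentially unlikely in wide ones. Our analysis assumes that each forward connection has a backward partner between the same two neurons. Whether a similar equivalence can hold when the two channels have distinct neurons and connectivity remains open.

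\end{document}
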